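# Near-Optimal Synthesis for Concurrent Programs with Unbounded Memory and Priced Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least long-run average cost of a correct concurrent program when nothing bounds what its threads may remember or tell each other. The input is a finite-state partial program with a fixed number of threads, a safety condition, a finite-state performance model, and a probabilistic scheduler and workload under which every thread and every input is always possible. A thread may attach a broadcast message to any step, and pays for it. If messages are forbidden, the optimal cost cannot be approximated. We prove that at every finite price per message it can be computed to any precision, and that a correct finite-state program within $\varepsilon$ of it can be synthesized. No ergodicity or observability assumption is needed. The same holds when messages are priced by the bit, provided that hidden state cannot affect costs or scheduling forever without showing in what the threads observe. Without this proviso, finite-state programs need not be near-optimal. The exact problem is undecidable, and so is approximation with adversarial inputs. We give no bound on the running time.

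## 1 Introduction

In quantitative synthesis, a programmer leaves the synchronization decisions of a concurrent program open, and a tool makes them so that the result is correct and as fast as possible on a given architecture. Černý, Chatterjee, Henzinger, Radhakrishna, and Singh [5] solved this problem for *memoryless* resolutions, in which each decision is fixed once and for all. Their method finds the best member of a finite family. It cannot tell whether a protocol with counters, back-off, or hints between threads would be much faster.

There are two classical obstacles to lifting the restriction. Synthesis for processes with incomparable information is undecidable [17], and the long-run value of even one partially informed controller cannot be approximated [13]. We show that, for approximating average-case performance, both obstacles disappear when additional communication is expensive rather than forbidden.

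**Motivating example.** In the optimistic-concurrency example of [5], a thread performs several operations on a private copy of the data and then tries to commit. The synthesizer picks one constant for the number of operations. A thread could instead adapt this number to its past failures. It could also warn the others before a long attempt, at the cost of an additional write. The programmer would like to know how much any such scheme can gain, and to obtain a nearly best one without sketching it first.

**The priced resolution problem.** We let each thread resolve its choices by an arbitrary function of everything it has seen. In the same atomic step it may post a message $m$, at price $\kappa_0+\kappa_1|m|$. Safety must hold for all schedules and inputs. Performance is the expected limit-average cost, prices included, under random schedules and inputs with full support.

**Results.** Theorem 1 computes the optimum within any $\varepsilon$ and synthesizes an $\varepsilon$-optimal finite-state program. For $\kappa_1=0$ it applies to every finite-state system. For $\kappa_1>0$ it assumes *transparency*, which holds, for instance, if a thread sees the cost of its own steps and the state of the scheduler. Theorems 3 and 4 show that the statement fails if we ask for the exact optimum, forbid messages, make the inputs adversarial as in [5], or drop transparency.

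**Techniques.** In a concurrent program, every random choice is witnessed by the thread that moves. By paying at each step, the threads can therefore pass through any transient with full information, which leaves only recurrent behavior to optimize. A compactness argument turns finite-horizon optima into a stationary optimal behavior, which may have infinite memory.

The main difficulty is to restart this behavior from time to time, with no risk to safety and at negligible cost. Exchanging histories takes a constant number of bits per step, which is too expensive. We show that publishing a short stretch of the execution almost always gives a *certain* basis for a restart, and that the threads can recognize when it does not.

**Related work.** Distributed synthesis is decidable without information forks [10], under recurring common knowledge of the state [4], and when controllers may add communication [16]. These results do not optimize long-run cost. Goldman and Zilberstein [11] study priced communication for decentralized Markov decision processes (MDPs) in which an exchange reveals the global state. Recent algorithms approximate long-run values under partial observation by assuming that the state is revealed [2] or that a Doeblin condition holds [6]. In our setting, the order of unreported steps can be lost to all threads and can matter forever.

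The closest technical work is by Chatterjee, Saona, and Ziliotto [7], building on [21]. They prove that finite memory is $\varepsilon$-optimal for a single partially informed controller, which gives one-sided approximation only. We take from them the idea of restarting an ergodic strategy from finitely many sets of states. We also use Moore's homing experiments [14] and the prescriptions of Nayyar, Mahajan, and Teneketzis [15].

## 2 The Priced Synthesis Problem

### 2.1 Systems and programs

*Systems.* A system with $n$ threads has finite sets $Q$ of states, $X$ of inputs, $A$ of actions, and $O$ of responses. It has an initial state $q_0$ and a set $B\subseteq Q$ of bad states. The set of *events* is $E=\{1,\dots,n\}\times X$.

A step from state $q$ begins with an event $e=(i,x)$. Thread $i$ sees $x$ and chooses an action $a$. The state becomes $\delta(q,e,a)$, and the thread receives the response $\mathit{out}(q,e,a)$. It ends the step by posting a message $m\in\{0,1\}^*$. The step is *silent* if $m$ is empty.

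*Programs.* The *view* of a thread is the chronological list of its own steps (input, action, response) and of all nonempty messages, with their senders. A *program* $\sigma$ consists of two arbitrary functions for each thread. One chooses the action from the view and the input. The other chooses the message from these and the response.

A program is *correct* if no run from $q_0$ visits $B$, and *silent* if all its steps are silent. The *residual* of $\sigma$ after a finite run is the program obtained by prefixing to each view the view accumulated in that run. It depends only on $\sigma$ and these $n$ views.

*Finite-state programs.* A program is *finite-state* if it is implemented with one additional global variable and one additional local variable per thread, all of finite range. A thread consults the two variables it sees in place of its view, and updates its local variable at its own steps. The global variable changes only upon a nonempty message, as a function of its old value, the sender, and the message.

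*Partial programs as systems.* For a partial program of [5], let $Q$ be the product of the program states, the scheduler memory, the performance automaton, and a monitor for the safety condition. We assume that the scheduler memory is updated deterministically from the steps taken. An action is a rule for selecting an enabled transition, the response is what the thread reads, and a blocked thread stutters. Monitors can express race freedom, deadlock freedom, and linearizability with respect to a finite-state object [1].

### 2.2 The performance model

*Probabilities and costs.* In state $q$, the next event is drawn from a rational distribution $\pi(q)$ with full support. Let $p>0$ be the least of all these probabilities. A step has a rational cost $\gamma(q,e,a)\ge0$, plus the price of its message. The empty message is free. Any other message costs $\kappa_0+\kappa_1|m|$, where $\kappa_0,\kappa_1\ge 0$ are rational and not both zero.

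A write can be announced in a message, and a message can be appended to a shared log. So for $\kappa_1=0$ we are optimizing over all extensions of the partial program by arbitrary variables, where reads are free and a step that writes additional global variables costs $\kappa_0$.

*Transparency.* Apply one infinite sequence of events and actions from two states. The system is *transparent* if, whenever the two paths give identical responses, they differ in $\gamma$ or in $\pi$ at only finitely many steps.

This is a condition on cycles in a graph over $Q\times Q$, so it is decidable. It holds if the response shows the cost of the step and the next distribution. It also holds if these are determined by a bounded number of recent events, actions, and responses. Transparency does not require that the state can ever be learned.

### 2.3 The priced resolution problem

The *limit-average cost* of a run is the limit superior of its average cost per step. For a correct program, $\mathit{Val}(\sigma)$ is the expectation of this quantity. For an incorrect one it is $\infty$. Let $\mathit{Opt}=\inf_\sigma \mathit{Val}(\sigma)$, where the infimum ranges over all programs, computable or not.

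**Theorem 1.** *There is an algorithm that takes a system with a performance model, such that $\kappa_1=0$ or the system is transparent, and a rational $\varepsilon>0$. It decides whether a correct program exists. If so, it returns a correct finite-state program $P$ and its value, and*
$$\mathit{Opt}\le \mathit{Val}(P)\le \mathit{Opt}+\varepsilon .$$

Section 3 shows that $\mathit{Opt}$ is the limit of computable lower bounds. Section 4 shows that finite-state programs approach it from above.

## 3 Optimal Behavior in the Long Run

### 3.1 Lower bounds from end components

*Reporting.* A thread *reports* a step by posting a nonempty, fixed-length code of its input, action, and response. If the threads start from a known state and report every step, they all know the current state. They can then follow any strategy in the MDP $\mathcal M$ whose controller sees the state and the event and chooses the action. Let $\Gamma$ bound the cost of a reported step.

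A correct program is in particular a strategy in $\mathcal M$. Hence one exists if and only if $B$ can surely be avoided from $q_0$ in $\mathcal M$, which is decidable. Assume that it can, and restrict $\mathcal M$ to the states and actions from which $B$ can surely be avoided.

*Components.* A nonempty set $C\subseteq Q\setminus B$ is an *end component* if for all $q\in C$ and $e\in E$ some action leads into $C$, and these transitions make $C$ strongly connected. We call the maximal ones *components*. They are disjoint, and under every strategy almost every run eventually stays in one of them [8].

For a real function $g$ on components, let $\mathit{val}(g)$ be the least expected value of $g$ at this final component. This is a limit-average problem on a finite MDP. It has a memoryless optimal strategy, and its value is computable for rational $g$ [18]. Clearly $\mathit{val}$ is monotone and continuous in $g$.

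*Plans.* Let $\Pi$ be the set of possible prices. A *plan* is a pair $z=(q,\tau)$ with $q\in Q$ and $\tau:E^+\to A\times\Pi$. For each sequence of events, it gives the action and the message price at the last step. A plan *of depth $N$* is defined only on sequences of length at most $N$.

A program $\sigma$ started in $q$ determines a plan, written $\mathit{plan}(\sigma,q)$. Such plans and their truncations are *realizable*.

**Lemma 1.** *Realizability is decidable for plans of finite depth. A plan is realizable if all its truncations are.*

*Proof.* To realize a plan is to assign a message of the prescribed price to each event sequence, subject to one constraint. Whenever a thread has the same view and input at two steps, it must take the same action, and if the responses also agree it must post the same message.

If $\kappa_1>0$, each sequence has finitely many candidate messages. If $\kappa_1=0$, we may assume that a nonempty message is a fixed encoding of the sender's view and current step, since the receivers can recompute the original message from this. Each sequence then has one candidate. The claims follow by exhaustive search and König's lemma. □

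For a component $C$, let $\lambda_N(C)$ be the least expected cost per step of a realizable plan of depth $N$ that starts anywhere in $C$ and stays in $C$ on all event sequences. Reporting shows that $\lambda_N(C)\le\Gamma$. A plan that meets this bound has no price above $N\Gamma/p^N$, so there are finitely many candidates. By Lemma 1, $\lambda_N(C)$ is attained and computable. Put
$$\bar\lambda_N=\max_{k\le N}\lambda_k,\qquad \lambda=\sup_N\lambda_N .$$

**Lemma 2.** *Every correct program $\sigma$ satisfies $\mathit{Val}(\sigma)\ge \mathit{val}(\lambda)$.*

*Proof.* Fix $N$ and cut the run into windows of $N$ steps. Call a window *closed* if it starts in a component $C$ and, given the past, all continuations of length $N$ stay in $C$.

A window that starts in a component and is not closed leaves that component with conditional probability at least $p^N$. Almost every run leaves components only finitely often. By the conditional Borel–Cantelli lemma, almost surely all but finitely many windows are closed.

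In a closed window, the residual of $\sigma$ gives a candidate in the definition of $\lambda_N(C)$. So the conditional expected cost of the window is at least $N\lambda_N(C)$. This remains true if we cap that cost at $N\Gamma/p^N$, because one capped outcome already contributes at least $N\Gamma$.

By the strong law for bounded martingale differences, the limit-average cost is almost surely at least $\lambda_N(C)$, where $C$ is the final component. Take the supremum over $N$, and then expectations. □

### 3.2 Stationary plans

Fix a component $C$. When working inside $C$, we write $\lambda$ for $\lambda(C)$. Let $\mathcal X$ be the set of realizable plans that start in $C$ and never leave it.

For $z=(q,\tau)$ and an event $e$, let $z\cdot e$ be the plan that remains after $e$. Its state is the successor of $q$, and its labelling is $w\mapsto\tau(ew)$. Drawing $e$ from $\pi(q)$ defines a Markov chain $z_0,z_1,\dots$ on plans, driven by events $e_1,e_2,\dots$. We write $\Pr_z$ for its law when $z_0=z$. Since residuals are programs, the chain preserves $\mathcal X$. Let $c(z)$ be the expected cost of the first step of $z$.

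**Lemma 3.** *The chain has a stationary probability measure $\mu$ on $\mathcal X$ with $\int c\,d\mu\le\lambda$, under which the process $(z_t,e_{t+1})_{t\ge0}$ is ergodic.*

*Proof.* Allow the price $\infty$. In the product topology, the plans then form a compact metrizable space. The maps $z\mapsto z\cdot e$ and the transition probabilities are continuous, and $c$ is lower semicontinuous.

Start the chain from a realizable plan whose truncation attains $\lambda_N(C)$, and let $\mu_N$ be the average of the laws of $z_0,\dots,z_{N-1}$. Then $\int c\,d\mu_N\le\lambda$, and one step of the chain changes $\mu_N$ by at most $1/N$ in total variation. So a weak limit $\mu$ of a subsequence is stationary and satisfies $\int c\,d\mu\le\lambda$.

In particular, $\mu$-almost no plan has an infinite price at depth one. By stationarity and full support, the same holds at every depth. Now take a plan of depth $k$ with finite prices that is not realizable or visits a state outside $C$. Its extensions form an open set of $\mu_N$-measure at most $k/N$, and hence of $\mu$-measure zero. There are countably many such sets, so Lemma 1 gives $\mu(\mathcal X)=1$.

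Finally, apply the ergodic decomposition [12] to the Markov chain of pairs $(z_t,e_{t+1})$. Each of its stationary measures consists of a stationary law of $z$ and an event drawn from $\pi$. Almost all ergodic components are carried by $\mathcal X$, and one of these has mean cost at most $\lambda$. □

### 3.3 Twins and restart sets

*Twins.* Let $z=(q,\tau)\in\mathcal X$ and $r\in C$. Along a sequence of events, apply the actions prescribed by $\tau$ both from $q$ and from $r$. This gives paths $(q_t)$ and $(r_t)$.

- Step $t$ *refutes* $r$ if $r_t\notin C$ or the two responses differ.
- Step $t$ *separates* $r$ if it refutes $r$, or the two costs differ, or $\pi(q_{t-1})\ne\pi(r_{t-1})$.

The state $r$ is a *twin* of $z$ if no step of any event sequence separates it. The set of *survivors* after $L$ steps is
$$S_L=\{r_L : r\in C \text{ is not refuted in the first } L \text{ steps}\}.$$
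It always contains the true state $q_L$, and it can be computed from the reports of these $L$ steps alone.

Let $f_L(z)$ be the probability under $\Pr_z$ that $S_L$ contains a state that is not a twin of $z_L$, or that some thread does not move in the first $L$ steps. Put $\varphi_L=\int f_L\,d\mu$.

**Lemma 4.** *If the system is transparent, then $\varphi_L\to0$.*

*Proof.* Let $h(z,r)$ be the probability under $\Pr_z$ that no step separates $r$. By full support, $r$ is a twin of $z$ exactly when $h(z,r)=1$.

Fix $z$ and $r$. Let $A_s$ be the event that no step after time $s$ separates $r$. If $t\ge s$ and $r$ has not been refuted by time $t$, then
$$h(z_t,r_t)=\Pr\nolimits_z(A_t\mid e_1,\dots,e_t)\ \ge\ \Pr\nolimits_z(A_s\mid e_1,\dots,e_t).$$
By Lévy's zero-one law, the right side tends to $1$ almost surely on $A_s$. By transparency, every run that never refutes $r$ lies in some $A_s$. So for each $\theta>0$,
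$$\Pr\nolimits_z\bigl(r \text{ is not refuted in } L \text{ steps and } h(z_L,r_L)\le1-\theta\bigr)\longrightarrow 0 .$$

It remains to pass from "close to $1$" to "equal to $1$". Let $D_\theta$ be the set of plans $z$ such that $1-\theta<h(z,r)<1$ for some $r\in C$. Since $C$ is finite, $\mu(D_\theta)\to0$ as $\theta\to0$. By stationarity, $z_L\in D_\theta$ has probability $\mu(D_\theta)$ for every $L$.

Some thread fails to move with probability at most $n(1-p)^L$. Summing over $r$ and using dominated convergence, we get $\limsup_L\varphi_L\le\mu(D_\theta)$ for all $\theta>0$. □

*Good plans.* A plan $z\in\mathcal X$ is *good* if, $\Pr_z$-almost surely,

1. the limit-average cost is at most $\lambda$, and
2. $\limsup_t \frac1t\sum_{s<t}f_L(z_s)\le\varphi_L$ for every $L$.

**Lemma 5.** *(a) A good plan exists. (b) If $z$ is good, so is $z\cdot e$ for every event $e$. (c) If $\mathit{plan}(\sigma,q)$ is good and $r$ is a twin of it, then $\mathit{plan}(\sigma,r)$ is good.*

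*Proof.* (a) By Lemma 3 and Birkhoff's ergodic theorem, $\mu$-almost every plan is good.

(b) Both conditions are unaffected by the first step, and $e$ has positive probability.

(c) Let $\mathit{plan}(\sigma,q)=(q,\tau)$. By induction, $\sigma$ produces the same views from $r$ as from $q$. Hence $\mathit{plan}(\sigma,r)=(r,\tau)$, and this plan lies in $\mathcal X$. The two plans give the same law to events, and the same responses and costs along each event sequence. At every time, the two remaining plans therefore have the same survivors and the same twins, and hence the same values of $f_L$. □

*Restart sets.* A nonempty set $K\subseteq C$ is a *restart set* if there is a single program $\sigma^K$ such that $\mathit{plan}(\sigma^K,q)$ is good for all $q\in K$. Fix one $\sigma^K$ for each restart set. By Lemma 5(a), some singleton $\{q_C\}$ is a restart set. These objects are used only in existence proofs and need not be computable.

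**Theorem 2.** *For every system that has a correct program, and all prices, $\mathit{Opt}=\mathit{val}(\lambda)=\lim_N \mathit{val}(\bar\lambda_N)$.*

*Proof.* Lemma 2 gives one inequality. For the other, let the threads report every step and follow a memoryless optimal strategy for $\mathit{val}(\lambda)$, until the run enters a bottom strongly connected set of the resulting Markov chain. This set lies in a component $C$.

Still reporting, the threads then choose actions that stay in $C$ and minimize the distance to $q_C$ within $C$. They reach $q_C$ almost surely, and from there they run $\sigma^{\{q_C\}}$. This program is correct and has value at most $\mathit{val}(\lambda)$. The second equality follows from the continuity of $\mathit{val}$. □

## 4 Finite-State Solutions for Priced Resolution

The only part of the last program that may need infinite memory is $\sigma^{\{q_C\}}$. We now replace it.

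**Lemma 6.** *Suppose that $\kappa_1=0$ or the system is transparent. For every $\varepsilon>0$ there is a finite-state program that, started in $q_C$, never leaves $C$ and almost surely has limit-average cost at most $\lambda+\varepsilon$.*

*Proof.* The construction has integer parameters $\ell,L\le T$, and an integer $J_K\in(T,2T]$ for each restart set $K$. Put
$$R=\lceil(\lambda+2)(3T/p+L)\rceil .$$
The program runs in *phases*. At the start of a phase, the global variable holds a restart set $K$ that contains the true state. Initially $K=\{q_C\}$.

During the phase, the threads simulate $\sigma^K$ from empty views. The global variable lists the simulated messages and their senders. Each thread keeps a *record* of its own inputs, actions, and responses, and of their positions relative to this list. The record and the list determine its simulated view. A phase has up to three stages.

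*Stage 1: free running.* The threads follow $\sigma^K$. A simulated message $m$ is posted unchanged if $|m|<\ell$, and as $0m$ otherwise. This multiplies prices by at most $1+1/\ell$, and leaves the words that begin with $1^\ell$ unused. At its $J_K$-th step, thread 1 posts $1^\ell0m$ instead, which ends the stage.

*Stage 2: audit.* The threads follow $\sigma^K$ for $L$ more steps. Each step is posted as a $0$, followed by its report and its simulated message. If every thread has moved in this stage and the survivors of these $L$ steps form a restart set, a new phase begins with that set. Otherwise Stage 3 begins. When $\kappa_1=0$, we omit the audit, take $L=0$, and always go to Stage 3.

*Aborting.* In Stage 1 or 2, a thread *aborts* if it is making its $R$-th step of the phase, or if its simulated message would raise the total price of the simulated messages of the phase above $R$. It then posts $1^\ell1$ followed by its record, in place of any other message, and Stage 3 begins. The withheld message can be computed from this record, so all simulated messages remain public.

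The first two stages thus have at most $nR$ steps. A record can be written in $O(R)$ bits by coding the gaps between positions in unary.

*Stage 3: recovery.* The records are frozen. Every step is reported, and each thread attaches its record to its first report. The stage ends when every thread has moved. Since a thread can be delayed for arbitrarily long, we cannot simply keep simulating $\sigma^K$ with finite memory. We obtain the actions from a finite game.

A *position* is a pair $(U,Y)$. Here $U$ is the set of threads that have not yet moved in this stage, and $Y$ is a set of tuples, each consisting of a state and one record for each thread in $U$. Initially $U$ contains all threads, and $Y$ contains all tuples that are possible given $K$ and the messages of the phase.

In each round, a coordinator chooses a *prescription*. It gives every thread an action as a function of its input and, for threads in $U$, of its record. An opponent picks an event and a tuple of $Y$, which determine the message posted. The new $Y$ consists of the successors of those tuples that yield this message, and the moving thread leaves $U$. Play stops when $U$ is empty. The coordinator loses if $Y$ ever contains a state outside $C$, or if play stops and $Y$ is not a restart set.

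The coordinator can avoid losing by prescribing what $\sigma^K$ would do. This is possible because the simulated view of a thread is determined by its record and the public data, and its simulated message is determined once it has posted. Under this strategy, every tuple in $Y$ comes from a run of $\sigma^K$ from $K$, so its state is in $C$. When $U$ is empty, all these runs have the same views, and hence the same residual $\sigma'$. By Lemma 5(b), $\mathit{plan}(\sigma',q)$ is good for all $q\in Y$, so $Y$ is a restart set.

This is a finite safety game, so the coordinator also wins with a strategy that depends only on the position. The threads follow that strategy, with the position stored in the global variable. The next phase begins with $K=Y$.

*Safety and finiteness.* Stages 1 and 2 stay in $C$ because they follow a plan in $\mathcal X$. The survivors contain the true state, and $Y$ contains the true tuple. So every run stays in $C$, and every phase starts with the true state in $K$.

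All stored data range over finite sets. A thread must also know when to erase its record. Every thread moves in every completed phase, so it suffices to keep the parity of the phase number in the global variable and a copy in each local one.

*Probability of recovery.* Fix $\eta\in(0,1/2)$, a restart set $K$, and $q\in K$. Couple the phase with an infinite run $z_0,z_1,\dots$ of the good plan $\mathit{plan}(\sigma^K,q)$, so that the two agree throughout Stages 1 and 2. Let $t_J$ be the time of the $J$-th step of thread 1 in the infinite run. Let $G$ be the event that

- $t_{2T}\le3T/p$, and
- for all $t\ge T$, the first $t$ steps of the infinite run cost at most $(\lambda+\eta)t$.

Then $\Pr(G)\to1$ as $T\to\infty$. On $G$ no thread aborts, by the choice of $R$.

Suppose that $\kappa_1>0$. If all survivors of the audit are twins of the current plan, they form a restart set by Lemma 5(b) and (c). So for $J_K=J$, the strong Markov property bounds the probability that $G$ fails or Stage 3 occurs by
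$$\Pr(\neg G)+\mathbb E\bigl[\mathbf 1_{t_J\le 3T/p}\,f_L(z_{t_J})\bigr].$$
The times $t_J$ are distinct. Hence the average of this bound over $J\in(T,2T]$ is at most
$$\Pr(\neg G)+\mathbb E\Bigl[\frac1T\sum_{t\le 3T/p}f_L(z_t)\Bigr]\ \le\ \frac{3\varphi_L}{p}+o(1)\qquad(T\to\infty),$$
by the second condition of goodness and the reverse Fatou lemma.

By Lemma 4, choose $L$ with $3|Q|\varphi_L/p<\eta$, and sum over $q\in K$. For every large $T$ we obtain a single $J_K$ such that, from each $q\in K$, the probability that $G$ fails or Stage 3 occurs is at most $\eta$. If $\kappa_1=0$, we take any $J_K$ and require only $\Pr(\neg G)\le\eta$.

*Cost.* Let $W$ be the cost of the phase and $H$ its length. Below, $c_1$ is a constant that depends only on the system and the performance model.

- On $G$ we have $H>T$, and Stages 1 and 2 cost at most $(1+1/\ell)(\lambda+\eta)H+c_1(\ell+L)$.
- On every run, Stages 1 and 2 cost at most $c_1R$.
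- Once entered, Stage 3 has expected length at most $n/p$. Its expected cost is at most $c_1R$, and at most $c_1$ if $\kappa_1=0$.

In both cases, therefore,
$$\mathbb E[W]\le(1+1/\ell)(\lambda+\eta)\,\mathbb E[H]+c_1(\ell+L+1)+2c_1\eta R .$$
Moreover $\mathbb E[H]\ge T/2$, and $R/T$ is bounded independently of the parameters. Choose first $\ell$ large and $\eta$ small, then $L$, and then $T$ large. We obtain $\mathbb E[W]\le(\lambda+\varepsilon)\mathbb E[H]$ for all $K$ and all $q\in K$.

Given the past, the law of $(W,H)$ depends only on $(K,q)$, and it has geometric tails. Apply the martingale strong law to $W-(\lambda+\varepsilon)H$ over successive phases. Since the cost and length of the $k$-th phase are almost surely $o(k)$, the limit-average cost is almost surely at most $\lambda+\varepsilon$. □

**The synthesis scheme.** The algorithm improves the lower and upper bounds until they meet.

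**Algorithm 1** Priced resolution

1. If $B$ cannot surely be avoided from $q_0$ in $\mathcal M$, report that no correct program exists.
2. For $N=1,2,\dots$:
   - Compute $\mathit{val}(\bar\lambda_N)$.
   - Compute the values of the first $N$ finite-state programs in a fixed enumeration.
   - If one of them has value at most $\mathit{val}(\bar\lambda_N)+\varepsilon$, return it with its value.

*Proof of Theorem 1.* A finite-state program and the system form a finite Markov chain with rational data, so correctness and value are computable. By Lemma 2, a returned program has value at most $\mathit{Opt}+\varepsilon$.

For termination, insert the programs of Lemma 6, with error $\varepsilon/2$, into the construction of Theorem 2. This gives a correct finite-state program of value at most $\mathit{val}(\lambda)+\varepsilon/2$. It passes the test for all large $N$. □

With a high price, the theorem also lets us compete with the best silent program, whose cost cannot itself be approximated (Theorem 3(b) below).

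**Corollary 1.** *Given a system with $\pi$ and $\gamma$, and a rational $\varepsilon>0$, one can effectively do one of the following.*

- *Report, correctly, that no correct silent program exists.*
- *Return a correct finite-state program whose expected long-run number of messages per step is at most $\varepsilon$, and whose value without prices exceeds that of every correct silent program by at most $\varepsilon$.*

*For transparent systems, "messages" can be replaced by "bits".*

*Proof.* Let $g=\max\gamma+\varepsilon$, and apply Theorem 1 with price $g/\varepsilon$ per message, or per bit. A correct silent program has value at most $\max\gamma$. So if no program is returned, or the returned value exceeds $g$, there is none. Otherwise the returned program has both properties. □

## 5 Limits of the Result

We first show that approximation, a finite price, and random inputs are all needed. With *adversarial inputs*, the scheduler remains random, an adversary chooses each input as a function of the past, and the value of a program is the supremum over adversaries.

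**Theorem 3.** *Already for transparent systems:*

*(a) it is undecidable whether $\mathit{Opt}=0$;*

*(b) no algorithm distinguishes whether the optimum over silent programs is at most $1/3$ or at least $2/3$;*

*(c) with adversarial inputs and a fixed finite price per message, no algorithm distinguishes whether the optimum over all programs is at most $1/3$ or at least $2/3$.*

*Proof.* (a) We use the standard encoding of tilings by two processes. It is undecidable whether a finite set of Wang tiles can tile squares of every size [3].

Take two threads, inputs $\{0,1,\#\}$, uniform events, constant responses, $\gamma=0$, $\kappa_0=1$, and $\kappa_1=0$. Actions are tiles. When the latest inputs of a thread spell $\#1^j01^k0$, its action is its *answer* for the cell $(j,k)$. A finite monitor watches for stretches in which both threads receive such queries in strict alternation, except that thread 2 may receive one additional $1$. The two cells are then equal or adjacent. The monitor requires the answers to be equal or compatible, respectively.

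If all squares can be tiled, so can the quadrant, and answering from one tiling is correct and silent. Thus $\mathit{Opt}=0$.

Otherwise, let $N$ bound the length of the stretches that concern a square that cannot be tiled. After any finite run of a correct program, some continuation of length $N$ contains a message, since silent answers would tile that square. Hence $\mathit{Opt}\ge p^N/N$.

(c) We use the theorem of Condon and Lipton, in the form given in [19, Theorems 1 and 7]. For probabilistic automata with transition probabilities in $\{0,\frac12,1\}$, no algorithm distinguishes whether some word is accepted with probability above $2/3$ or every word is accepted with probability below $1/3$. Such an automaton uses one fair coin per letter.

The system has three uniformly scheduled threads, inputs *go* and *wait*, and no bad states. It stores the state of the automaton and cycles through three modes.

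- *Choose.* The next step of thread 3 selects a letter, or ends the word.
- *Ready.* A *latch* occurs when three consecutive steps in this mode are made by threads 1 and 2, in either order, and then by thread 3 with input *go*. The order is stored as a bit $\beta$, and the mode ends.
- *Toss.* The next step of thread 1 or 2 gives a bit $\beta'$, according to which of them moves. The automaton reads the letter with the coin $\beta\oplus\beta'$.

A latch and a message each cost $5\cdot3^5$. After the word has ended, every step costs $1$ if the automaton rejects. Nothing else has a cost. The response to a step is its cost, so the system is transparent.

Suppose that $w$ is accepted with probability above $2/3$. Thread 3 silently spells $w$, advancing after each latch, and then ends the word. Each $\beta'$ is fair given the past, so the coins are fair against every adversary. A run in which the word never ends has finitely many latches and limit-average cost $0$. So the value is at most $1/3$.

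Suppose instead that every word is accepted with probability below $1/3$, and fix any program. The adversary supplies *go* exactly when thread 3 moves directly after silent steps of threads 1 and 2, in either order. Exchanging the two steps before a latch then changes no probability, and no view until the word ends. Condition on the run up to the end of the word, with these orders erased. This fixes the word and the bits $\beta'$, while the bits $\beta$ remain independent and fair. So, given that the word ends, the expected limit-average cost is at least $2/3$.

If the word never ends, cut the run into windows of five steps. Every window scheduled as $1,3,1,2,3$ contains a message or a latch. These windows almost surely have frequency $3^{-5}$, so the limit-average cost is at least $1$. The value is therefore at least $2/3$.

(b) Use the same system with *go* as the only input. For silent programs this coincides with the adversary above, and both bounds remain valid. □

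Finally, transparency cannot be dropped when messages are priced by the bit. The example uses sequential random binning [9], and is inspired by the need for anytime codes in control over noisy channels [20].

**Theorem 4.** *For $\kappa_0=0$ and $\kappa_1=1$, there is a non-transparent system with four threads and no bad states in which the infimum of the values of finite-state programs is strictly greater than $\mathit{Opt}$.*

*Proof.* Inputs are fair bits, and the system proceeds in rounds. In round $t$, thread 1 moves, and its input is stored as $x_t$. Threads 3 and 4 then move once each, in either order. Put $\nu_t=1$ if thread 4 moves first, and $\nu_t=0$ otherwise. Finally thread 2 moves and receives $y_t=x_t\oplus\nu_t$.

Between rounds, the system stores only the bit $u=\bigoplus_t x_ty_t$, taken over the completed rounds. The action of thread 2 is a guess of $u$. A wrong guess costs $1$, and $\gamma$ is otherwise zero. A step out of turn has no effect. Apart from $y_t$, a response tells only whether the step was in turn.

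Let $M$ be a large power of two and $\xi=M^{-2}$. The *expected* thread is the first one in the order $1,3,4,2$ that has not yet had its turn in the round. It is scheduled with probability $1-3\xi$, and each other thread with probability $\xi$. So the $\nu_t$ are independent, with $\Pr(\nu_t=1)\le2\xi$. The states form a single component.

*Upper bound.* Group the rounds into blocks of $M$. In the last round of each block, thread 1 posts the values of $2\log_2M$ fresh random linear forms over $\mathbb F_2$ in all the $x_t$ so far. The forms are known to thread 2. It takes a vector $\nu'$ of least weight that is consistent with all values posted for the completed blocks, assumes $\nu_t=0$ in the current block, and guesses accordingly.

Suppose that $\nu'$ first differs from $\nu$ in the $d$-th last completed block. On the last $d$ blocks, $\nu$ has weight above $d$ with probability at most $(6M\xi)^d$. Otherwise $\nu'$ is one of at most $(3M)^d$ candidates, each of which is consistent with probability $M^{-2d}$. Summing over $d$ and adding $2M\xi$ for the current block, each guess is wrong with probability $O(1/M)$.

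For each horizon $N$, fix the linear forms by averaging. This gives $\lambda_N=O(\log M/M)$, uniformly in $N$. By Theorem 2, $\mathit{Opt}=O(\log M/M)$.

*Lower bound.* Let $\rho\in(0,1)$ be a small absolute constant, and let $M$ be large. Suppose that a finite-state program has value below $\rho/10$. Then its Markov chain has a recurrent class with average cost below $\rho/10$.

Flipping $u$ is an automorphism of the chain. If it preserved this class, half of the guesses would be wrong, which costs at least $1/10$ per step. Hence, on this class, $u$ is a function of the rest of the state.

Start in the class between two rounds, and run $T$ rounds. With probability tending to $1$, at most $\rho T$ bits are posted and at most $\rho T$ steps are made by unexpected threads. Call a round *plain* if it is silent and its schedule is exactly $1,3,4,2$. The *summary* of such a run consists of its schedule, its messages and their times, the bits $x_t$ of the rounds that are not plain, and its final state.

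If $\rho$ is small enough, there are at most $2^{T/4}$ summaries for large $T$. Since $x=(x_1,\dots,x_T)$ is uniform, one summary occurs with a set $V$ of more than $2^{T/2}$ vectors $x$. This summary determines $\nu$.

Take two runs with this summary, with vectors $x,x'\in V$, and build a third. Give thread 1 its inputs from the first run and the other threads their inputs from the second. Exchange the steps of threads 3 and 4 in each round with $x_t\ne x'_t$. These rounds are plain, and thread 2 now receives $x'\oplus\nu$. So every thread has the view that it had in one of the two runs. The final state is then unchanged except possibly for $u$, and therefore $u$ is unchanged too.

Thus the inner product $\langle x,x'\oplus\nu\rangle$ over $\mathbb F_2$ is constant on $V\times V$. It follows that the differences of elements of $V$ span a self-orthogonal subspace, so $|V|\le2^{T/2}$. This is a contradiction.

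Every finite-state program thus has value at least $\rho/10$, which exceeds $\mathit{Opt}$ for large $M$. By Theorem 1, the system is not transparent. □

## 6 Conclusion

**Summary.** For safety conditions, and random schedulers and inputs with full support, the best average performance of a concurrent program can be approximated with no bound on its memory, as long as the threads can communicate at some finite price. A finite-state program comes arbitrarily close, and it can be synthesized. With a price per message this holds for every finite-state system, and with a price per bit for every transparent one.

**Future work.** The proof gives no bound on the running time or on the size of the program, and the complexity of the problem remains open. We do not know whether $\mathit{Opt}$ can be approximated for non-transparent systems with a price per bit. There Theorem 2 still gives converging lower bounds, but Theorem 4 rules out matching them with finite-state programs. We have not treated liveness conditions, worst-case schedulers, or messages that arrive with a delay.

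## References

1. R. Alur, K. McMillan, D. Peled. Model-checking of correctness conditions for concurrent objects. *Inf. Comput.* 160, 2000.
2. A. Asadi, K. Chatterjee, D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
3. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
4. D. Berwanger, A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820.
5. P. Černý, K. Chatterjee, T. A. Henzinger, A. Radhakrishna, R. Singh. Quantitative synthesis for concurrent programs. CAV 2011. arXiv:1104.4306.
6. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
7. K. Chatterjee, R. Saona, B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. arXiv:1904.13360.
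8. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford, 1997.
9. S. Draper, C. Chang, A. Sahai. Sequential random binning for streaming distributed source coding. ISIT 2005.
10. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
11. C. V. Goldman, S. Zilberstein. Communication-based decomposition mechanisms for decentralized MDPs. *J. Artif. Intell. Res.* 32, 2008.
12. O. Hernández-Lerma, J. B. Lasserre. *Markov Chains and Invariant Probabilities.* Birkhäuser, 2003.
13. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
14. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.
15. A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. arXiv:1209.1695.
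16. D. Peled, S. Schewe. Distributed control synthesis. In *HOWARD-60*, 2014.
17. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
18. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
19. G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.
20. A. Sahai, S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inf. Theory* 52, 2006.
21. X. Venel, B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* 54, 2016.
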